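# Safe Output-Feedback Optimal Control with Barrier Costs via Monotonicity in the Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, conditions are developed under which a barrier term in the running cost enforces safety. The setting is a known control-affine system with bounded inputs, a compact safe set, a stabilizable linearization, and an observer with a known exponentially decaying error bound. The bound is carried as an extra state, the margin. No control barrier function, relative degree, or boundary controllability condition is assumed. For integrable barriers, including the logarithmic ones in common use, the Bellman equation can have unsafe solutions. It is shown that a lower bound on the slope in the margin excludes them. The worst-case value function is, up to its values at jumps, the only nonnegative viscosity solution that has this property and vanishes at the origin. The same slope bound and a one-sided bound on the Bellman error certify a safe sampled output-feedback controller, at the price of a margin reserve whose order is sharp. Certified critics approach the worst-case optimal cost of any larger margin. For smooth data, with the observer correction omitted from the model, the value function is smooth on an open invariant subset of full measure in its domain, where its margin derivative provides a control barrier function.

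## 1 Introduction

A common approach to safe, learning-based optimal control (SLOC) is to add a barrier function to the running cost and to train a critic that reduces the Bellman error (BE) inside the safe set [1–3]. The barrier is unbounded at the boundary, and is therefore expected to act as a hard constraint.

However, the logarithmic barrier of [2] and the squared logarithmic barrier of [1] are integrable. A trajectory that reaches the boundary at nonzero speed accumulates a finite cost on the way. As shown in Theorem 10, a critic can then solve the Bellman equation exactly and still describe a controller that steers into the boundary. A condition is therefore needed that separates safe critics from unsafe ones.

### Related Work on Barrier Costs

Safety can be imposed separately from learning if a control barrier function (CBF) is available [4, 5], but CBFs are difficult to find under input constraints. For barrier methods in optimal control, strict feasibility of minimizers is obtained from sufficiently fast growth of the barrier [6] or from Slater-type conditions [7].

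In Hamilton–Jacobi theory, a state constraint is represented by a boundary condition [8]. The uniqueness results [8–10] rely on inward- or outward-pointing velocities at the boundary, a requirement that typically fails for constraints of higher relative degree. Without it, the value function has been characterized as a minimal supersolution [11], through enlarged constraint sets [12], and through an auxiliary level-set problem [13]. Unbounded running costs are studied for elliptic equations in [14].

### Safety using Output Feedback

Estimation errors are usually handled by tightening the constraint with an error bound. The design in [15] starts from a CBF, and the design in [16] starts from a backup controller.

Ogri, Qureshi, Bell, and Kamalapurkar [1] place the tightened barrier in the cost and append the decaying error bound to the state, so that the problem becomes time-invariant. They assume a continuously differentiable value function, and their main theorem concerns local ultimate boundedness. The present paper starts from the observation that their extra state has a second use, since the value function is monotone in it up to a linear term.

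### Contribution

Under Assumptions 1–3 (compact safe set, stabilizable linearization, known observer bound, and a barrier that is monotone and unbounded near the boundary), the following results are obtained.

1. Monotonicity in the margin replaces the state-constraint boundary condition (Theorem 10). The result covers discontinuous and infinite values, worst-case observer corrections, and barriers of arbitrarily slow growth. If the input can force a boundary crossing, monotonicity can be omitted exactly when the barrier is not integrable.
2. Two pointwise inequalities on a nonnegative approximate critic guarantee safety, convergence, and a cost bound under sampled output feedback (Theorem 11). Finitely parameterized critics that satisfy them exist and approach the optimal cost of any larger margin (Theorem 13). The required margin reserve has the best possible order (Proposition 16).
3. For the optimal control problem of [1] with smooth data, the differentiability assumed there holds on an open invariant set of full measure in the feasible set. On that set, the margin derivative of the value function provides a CBF (Theorem 15).

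Several ideas are borrowed. The controller uses the link between reflected dynamics and Neumann conditions [17]. The critics are built by inf-convolution, as in [18]. Theorem 15 uses differentiation in a monotone parameter [19, 20] and standard semiconcavity arguments [21, 22]. The new ingredient is the interaction between an unbounded cost and a one-sided slope bound (Lemma 7).

### Organization

Section 2 formulates the problem and Section 3 proves uniqueness. Section 4 presents the controller, which is analyzed in Section 5. Section 6 gives an analytical example, and Section 7 concludes.

### 1.1 Notation

The Euclidean norm is $\|\cdot\|$. The lower and upper semicontinuous envelopes of a function $v$ are $\underline v$ and $\overline v$. One-sided limits in $\xi$ are written $v(z,\xi\pm)$. Test functions $\varphi$ are continuously differentiable.

## 2 Problem Formulation and Preliminaries

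### 2.1 System Description

Consider a plant and an observer of the form
$$\dot x=f(x)+g(x)u,\quad y=Cx,\qquad \dot{\hat x}=f(\hat x)+g(\hat x)u+d, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathcal U=[-\bar u,\bar u]^m$, and $d$ is the correction computed from the output. The safe set is $\mathcal S=\{x:h(x)\ge0\}$.

**Assumption 1.** The functions $f$ and $g$ are $C^1$, $f(0)=0$, and $(\nabla f(0),g(0))$ is stabilizable. The function $h$ is locally Lipschitz, $h(0)>0$, and $\mathcal S$ is compact.

Let $\ell>0$ be a Lipschitz constant of $h$ on $\mathcal S$, and let $\bar h=\max h$.

**Assumption 2.** The initial state is in $\mathcal S$. There are known constants $e_0,\alpha>0$ and a known compact convex set $\mathcal W\ni0$ such that, as long as $x$ and $\hat x$ remain in $\mathcal S$,
$$\ell\|x(t)-\hat x(t)\|\le e(t):=e_0\exp(-\alpha t),\qquad d(t)\in e(t)\mathcal W .$$

The second condition follows from the first whenever $\|d\|$ is bounded by a multiple of the estimation error. Under Assumption 2, $h(x)\ge h(\hat x)-e$.

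### 2.2 Cost and Value Function

Following [1], let $\zeta=(z,\xi)$, where $z$ represents the estimate and $\xi$ is the margin. The observer correction is retained as a disturbance:
$$\dot\zeta=F(\zeta,u,w):=\big(f(z)+g(z)u+\xi w,\;-\alpha\xi\big),\qquad w\in\mathcal W. \tag{2}$$
The model in [1] is the case $\mathcal W=\{0\}$. Define the clearance $\sigma(\zeta)=h(z)-\xi$ and the sets
$$\Omega=\{\zeta:\xi>0,\ \sigma>0\},\qquad \Gamma=\{\zeta:\xi>0,\ \sigma=0\}.$$
Let $M$ bound $\|F\|$ on $\mathcal S\times[0,\bar h]\times\mathcal U\times\mathcal W$. Then $\Lambda:=(\ell+1)M$ bounds the rates of change of $h$ and $\sigma$.

The running cost is
$$r(\zeta,u)=Q(z)+U(u)+B(\sigma(\zeta)),\qquad U(u)=2\bar u\sum_{i=1}^m R_i\int_0^{u_i}\tanh^{-1}(s/\bar u)\,ds,$$
where $R=\operatorname{diag}(R_i)>0$ and $U$ is the input penalty of [23].

**Assumption 3.** The function $Q$ is locally Lipschitz and positive definite. The barrier $B:(0,\infty)\to[0,\infty)$ is locally Lipschitz and is nonincreasing on $(0,\sigma_*]$ for some $\sigma_*\in(0,h(0))$. Furthermore, $B(0+)=\infty$ and $B(h(0))=0$. For $\sigma\le0$, $B(\sigma):=\infty$.

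Let $b(\sigma)=B(\min\{\sigma,\sigma_*\})-B(\sigma_*)$ be the singular part of $B$, and let $c_B$ be a Lipschitz constant of $B-b$ on $(0,\bar h]$. Since $b$ is nonincreasing,
$$B(\sigma+s)\le B(\sigma)+c_Bs\qquad\text{for } s\ge0,\ \sigma+s\le\bar h. \tag{3}$$

**Remark 4.** The recentered barrier of [1] is
$$B(\sigma)=\Big[\ln\Big(1+\frac1{\kappa\sigma}\Big)-\ln\Big(1+\frac1{\kappa h(0)}\Big)\Big]^2 .$$
It satisfies Assumption 3, is convex on $(0,h(0)]$, and is integrable at zero.

A strategy is a nonanticipative map from measurable disturbances to measurable inputs. The value function is
$$V^*(\zeta)=\inf_{\text{strategies}}\ \sup_{w(\cdot)}\int_0^\infty r(\zeta(t),u(t))\,dt\in[0,\infty],\qquad\zeta\in\Omega,$$
where the cost is infinite if $\sigma$ ever becomes negative. A trajectory of finite cost has bounded velocity, so it converges to the origin by Barbalat's lemma.

Let $K_0$ stabilize the linearization, and let $\mathcal N_a=\{\zeta:\|z\|\le a,\ 0\le\xi\le a\}$. A quadratic Lyapunov function provides constants $a_0\in(0,\bar h)$ and $C_0$ with the following property.

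**(L)** For $a\le a_0$ and every $w(\cdot)$, the trajectories of (2) from $\mathcal N_a$ under $u=K_0z$ satisfy $u\in\mathcal U$ and $\sigma>\sigma_*$, converge exponentially, and cost at most $C_0a$.

The Hamiltonian is $H(\zeta,p)=\min_u\max_w\{p^\top F+r\}$. With $p=(p_z,p_\xi)$,
$$H(\zeta,p)=\min_{u\in\mathcal U}\{p_z^\top(f+gu)+U(u)\}+\xi\max_{w\in\mathcal W}p_z^\top w-\alpha\xi p_\xi+Q(z)+B(\sigma). \tag{4}$$
The minimum is attained only at
$$\pi(\zeta,p)=-\bar u\tanh\Big(\frac{R^{-1}g(z)^\top p_z}{2\bar u}\Big). \tag{5}$$
On each compact subset of $\Omega$, there is a constant $L$ such that
$$|H(\zeta,p)-H(\zeta',p)|\le L(1+\|p\|)\|\zeta-\zeta'\|. \tag{6}$$

The next section determines when the Bellman equation $H(\zeta,\nabla v)=0$, imposed only in $\Omega$, identifies $V^*$.

## 3 Safety using Margin Monotonicity

### 3.1 Solutions of the Bellman Equation

Since $V^*$ may be discontinuous or infinite, the equation is interpreted in the viscosity sense [24].

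**Definition 5.** Let $v:\Omega\to[0,\infty]$.

- It is a *supersolution* if it is lower semicontinuous and $H(\zeta,\nabla\varphi)\le0$ at every finite local minimum of $v-\varphi$.
- It is a *subsolution* if it is upper semicontinuous and, for every $c>0$, $H(\zeta,\nabla\varphi)\ge0$ at every local maximum of $\min\{v,c\}-\varphi$.
- It is a *solution* if $\underline v$ is a supersolution, $\overline v$ is a subsolution, and $v(\zeta)\to0$ as $\zeta\to0$.
- It is *margin-monotone* if, for some $K\ge0$, $v(z,\xi-s)\le v(z,\xi)+Ks$ for all $(z,\xi)\in\Omega$ and $0<s<\xi$.

No condition is imposed on $\Gamma$.

**Lemma 6.** *Under Assumptions 1 and 3, $V^*$ is a margin-monotone solution.*

**PROOF.** The limit at the origin follows from (L).

Let $\theta\in(0,1)$. Given a strategy for $(z,\xi)$, respond to $w$ from $(z,\theta\xi)$ as that strategy responds to $\theta w\in\mathcal W$. The two $z$-trajectories coincide, so (3) gives margin monotonicity with $K=c_B/\alpha$.

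Let $V_c=\min\{V^*,c\}$. Suppose that $\overline{V_c}-\varphi$ has a local maximum, equal to zero, at a point $\zeta_0$ where $H(\zeta_0,\nabla\varphi)<0$. Then some constant $u$ gives $\nabla\varphi^\top F+r\le-\gamma<0$ near $\zeta_0$ for all $w$. Apply this input for a short fixed time $\tau$ and continue with nearly optimal strategies. For $\zeta$ near $\zeta_0$,
$$V_c(\zeta)\le\sup_{w(\cdot)}\Big[\int_0^\tau r\,dt+V_c(\zeta(\tau))\Big]\le\varphi(\zeta)-\gamma\tau,$$
which contradicts $\overline{V_c}(\zeta_0)=\varphi(\zeta_0)$.

Suppose that $\underline{V^*}-\varphi$ has a local minimum, equal to zero, at a point $\zeta_0$ where $H>0$. Since $u$ and $w$ are separated in (4), some constant $w$ gives $\nabla\varphi^\top F+r\ge\gamma>0$ near $\zeta_0$ for all $u$. Using this disturbance on $[0,\tau]$ yields
$$V^*(\zeta)\ge\inf_{u(\cdot)}\Big[\int_0^\tau r\,dt+V^*(\zeta(\tau))\Big]\ge\varphi(\zeta)+\gamma\tau$$
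near $\zeta_0$, which is again a contradiction. ∎

### 3.2 Behavior at the Boundary

Near $\Gamma$, the barrier forces the gradient of a supersolution to be large. The following lemma shows that margin monotonicity rules out a steep descent toward the boundary.

**Lemma 7.** *Let Assumptions 1 and 3 hold, and let $v$ be a supersolution. Suppose that $v$ is margin-monotone or that $\int_0^{\sigma_*}b=\infty$. Extend $v$ to $\Gamma$ by its lower limit. Then, for every test function $\varphi$, no point of $\Gamma$ is a finite local minimum of $v-\varphi$ on $\Omega\cup\Gamma$.*

**PROOF.** The following fact is used in both cases. If $\chi$ is $L_0$-Lipschitz near $\zeta\in\Omega$ and $v+\chi$ has a finite local minimum at $\zeta$, then
$$b(\sigma(\zeta))\le2ML_0. \tag{7}$$
To prove it, let $\zeta_j$ minimize $v+j\|\cdot-\zeta\|^2$ on a small closed ball about $\zeta$. Then
$$j\|\zeta_j-\zeta\|^2\le v(\zeta)-v(\zeta_j)\le L_0\|\zeta_j-\zeta\|.$$
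Hence $\zeta_j\to\zeta$, and for large $j$, $H(\zeta_j,p_j)\le0$ for some $p_j$ with $\|p_j\|\le2L_0$. Since $H(\zeta,p)\ge b(\sigma)-M\|p\|$, (7) follows.

Now suppose that $v-\varphi$ has a local minimum, equal to zero, at $\zeta_b=(z_b,\xi_b)\in\Gamma$.

*Case 1: $v$ is margin-monotone.* Let $\zeta_s=(z_b,\xi_b-s)$, so that $\sigma(\zeta_s)=s$. Apply monotonicity along a sequence that realizes the lower limit at $\zeta_b$. Lower semicontinuity then gives $v(\zeta_s)\le v(\zeta_b)+Ks$. Thus $(v-\varphi)(\zeta_s)\le C_1s$ for some $C_1>0$ and all small $s$.

Minimize
$$v-\varphi+4C_1(\ell+1)\|\cdot-\zeta_s\|$$
over the closed ball of radius $s/(2\ell+2)$ about $\zeta_s$. On this ball, $s/2\le\sigma\le3s/2$. The function is at most $C_1s$ at the center and at least $2C_1s$ on the sphere, so the minimum is interior. By (7), $b(3s/2)$ is bounded independently of $s$, which contradicts $b(0+)=\infty$.

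*Case 2: $b$ is not integrable.* Let $\Psi(\sigma)=\int_\sigma^{\sigma_*}b$. Select $c>0$ and $\zeta_k\to\zeta_b$ in $\Omega$ with $v(\zeta_k)\le c$, and define
$$\chi_k(\zeta)=\frac{|\Psi(\sigma(\zeta))-\Psi(\sigma(\zeta_k))|}{4\Lambda}+\frac{4c}{\xi_b}\|\zeta-\zeta_k\|.$$
For large $k$, the set $\{v+\chi_k\le c\}$ is a nonempty compact subset of $\Omega$, so $v+\chi_k$ has a minimizer. Its clearance $\sigma_k'$ tends to zero, because $\Psi(\sigma_k')\ge\Psi(\sigma(\zeta_k))-4\Lambda c\to\infty$. By (7),
$$b(\sigma_k')\le\tfrac12\big(b(\sigma_k')+1\big)+8Mc/\xi_b,$$
which also contradicts $b(0+)=\infty$. ∎

Lemma 7 allows a supersolution to be moved away from the boundary by rescaling the margin.

**Lemma 8.** *Let $v$ be as in Lemma 7. For $\theta\in(0,1)$, $\beta>0$, and $\nu\ge0$, let $\lambda=[c_B(\theta^{-1}-1)+\nu]/\alpha$ and*
$$\tilde v(z,\xi)=v(z,\xi/\theta)+\lambda\xi+\beta\ln(\bar h/\xi)\qquad\text{if }0<\xi\le\theta h(z),$$
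*with $\tilde v=\infty$ elsewhere in $\mathbb R^{n+1}$. Then $\tilde v\ge0$, its sublevel sets are compact subsets of $\Omega$, and*
$$H(\zeta,\nabla\varphi)\le\alpha\beta-\nu\xi \tag{8}$$
*at every finite local minimum of $\tilde v-\varphi$.*

**PROOF.** On a sublevel set, the logarithm bounds $\xi$ away from zero, and $\sigma\ge(\theta^{-1}-1)\xi$. Compactness then follows from lower semicontinuity.

By Lemma 7, a finite local minimum satisfies $\xi<\theta h(z)$. With $p=\nabla\varphi(\zeta)$, the supersolution property gives
$$H\big((z,\xi/\theta),\,(p_z,\ \theta(p_\xi-\lambda+\beta/\xi))\big)\le0.$$
By (3), (4), and $\max_wp_z^\top w\ge0$, the left side is at least
$$H(\zeta,p)+\alpha\lambda\xi-\alpha\beta-c_B(\theta^{-1}-1)\xi.$$
Substituting $\lambda$ yields (8). ∎

### 3.3 Comparison and Uniqueness

**Lemma 9.** *Let $v$ be as in Lemma 7, and let $\psi$ be a subsolution with $\psi(\zeta)\to0$ as $\zeta\to0$. Then*
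$$\psi(z,\xi)\le v(z,\xi')+\frac{c_B}{\alpha}(\xi'-\xi)\qquad\text{whenever }0<\xi<\xi'<h(z). \tag{9}$$

**PROOF.** Suppose that (9) fails, and set $\theta=\xi/\xi'$. Then there are $c,\nu,\omega>0$ and $\mu\in(0,1)$ such that, for all small $\beta$, the function of Lemma 8 satisfies $\mu\min\{\psi,c\}-\tilde v\ge\omega$ at $(z,\xi)$. Fix such a $\beta$, and maximize
$$\mu\min\{\psi(\zeta),c\}-\tilde v(\zeta')-j\|\zeta-\zeta'\|^2$$
over $\Omega\times\mathbb R^{n+1}$.

Wherever this expression is at least $\omega$, both $\tilde v(\zeta')$ and $j\|\zeta-\zeta'\|^2$ are at most $c$. For large $j$, the maximum is therefore attained at points $\zeta_j,\zeta_j'$ in a fixed compact subset of $\Omega$. The maximum values decrease to a finite limit, and comparing those for $j$ and $j/2$ gives $j\|\zeta_j-\zeta_j'\|^2\to0$. Along a subsequence, both points converge to some $\zeta_\beta=(z_\beta,\xi_\beta)$. Upper semicontinuity gives $\psi(\zeta_\beta)\ge\omega$.

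Let $p_j=2j(\zeta_j-\zeta_j')$. The subsolution property and $r\ge Q$ give
$$0\le\mu H(\zeta_j,p_j/\mu)\le H(\zeta_j,p_j)-(1-\mu)Q(z_j),$$
and (8) gives $H(\zeta_j',p_j)\le\alpha\beta-\nu\xi_j'$. Combining these bounds with (6) and letting $j\to\infty$,
$$(1-\mu)Q(z_\beta)+\nu\xi_\beta\le\alpha\beta.$$
Hence $\zeta_\beta\to0$ as $\beta\to0$, which contradicts $\psi(\zeta_\beta)\ge\omega$. ∎

The input is said to *force a crossing* if there are $\zeta_b\in\Gamma$ and $u\in\mathcal U$ such that $h$ is $C^1$ near $z_b$ and $\nabla\sigma(\zeta_b)^\top F(\zeta_b,u,w)<0$ for all $w\in\mathcal W$.

**Theorem 10.** *Let Assumptions 1 and 3 hold.*

*(i) The function $V^*$ is a margin-monotone solution, and every margin-monotone solution $v$ satisfies*
$$V^*(z,\xi-)\le v(z,\xi)\le V^*(z,\xi+)\qquad\text{on }\Omega. \tag{10}$$
*In particular, for every $z$, $v(z,\xi)=V^*(z,\xi)$ for all but countably many $\xi$.*

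*(ii) If $B$ is not integrable at zero, then every solution satisfies (10).*

*(iii) If $B$ is integrable at zero and the input forces a crossing, then there is a solution that is strictly smaller than $V^*$ on an open set. It is the value function of a problem whose nearly optimal strategies reach $\Gamma$ from that set.*

**PROOF.** The lower envelope of a margin-monotone function is margin-monotone. In cases (i) and (ii), Lemmas 6 and 9 therefore give (9) for both pairs $(\overline v,\underline{V^*})$ and $(\overline{V^*},\underline v)$. Letting the two margins approach each other yields (10). The function $V^*(z,\xi)+c_B\xi/\alpha$ is monotone in $\xi$, so it has at most countably many jumps.

For (iii), let $I=\Lambda^{-1}\int_0^{\sigma_*}b$, which is positive and finite. Consider the problem that stops, with terminal cost $I/2$, when $\sigma$ first vanishes, and let $V_e$ be its value function. The proof of the solution property in Lemma 6 uses only (L) and short trajectories in $\Omega$. It therefore shows that $V_e$ is a solution.

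Near $\zeta_b$, the crossing input gives $\dot\sigma\le-\gamma<0$. Integrability of $B$ then implies $\limsup_{\zeta\to\zeta_b}V_e(\zeta)\le I/2$. On the other hand, a trajectory of finite cost that is never stopped satisfies $\sigma(t)\to h(0)>\sigma_*$. Since $|\dot\sigma|\le\Lambda$, it costs at least $\Lambda^{-1}\int_{\sigma(\zeta)}^{\sigma_*}b$, which tends to $I$ as $\zeta\to\zeta_b$. Both claims follow. ∎

In the following section, margin monotonicity is used to design a controller from an inexact critic.

## 4 Control Design

### 4.1 Value Function Approximation

To allow for kinks, the critic is taken to be
$$\hat V(\zeta)=\min_{1\le i\le N}V_i(\zeta),$$
and an index $i$ is *active* at $\zeta$ if it attains the minimum. The case $N=1$ is the usual smooth critic. The functions $V_i$ are $C^1$ on a neighborhood of the compact training region
$$\Omega_\eta=\{\zeta:\ \xi\ge0,\ \sigma(\zeta)\ge\eta\},\qquad0<\eta<\sigma_*,$$
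on which the barrier is bounded. The BE of the $i$th piece is $H(\zeta,\nabla V_i(\zeta))$.

Select a cost level $c>0$ and a terminal radius $a\in(0,a_0]$. Let $q_a=\min\{Q(z):z\in\mathcal S,\ \|z\|\ge a\}$, and define
$$T=\frac1\alpha\ln\frac{\bar h}{a}+\frac{c+1}{q_a}+2,\qquad\rho=\frac{2\Lambda(c+1)\exp(\alpha T)}{b(\eta)}. \tag{11}$$
The *reserve* $\rho$ does not depend on the critic and tends to zero with $\eta$.

### 4.2 Update Law for the Margin

The controller starts with more margin than the observer requires and gives some up whenever the estimate would leave the training region. At the sampling times $t_k=k\tau$, let $z_k=\hat x(t_k)$ and
$$\xi_0=e_0+\rho,\qquad\xi_{k+1}=\min\{\exp(-\alpha\tau)\xi_k,\ h(z_{k+1})-\eta\}. \tag{12}$$
With $\zeta_k=(z_k,\xi_k)$ and any index $i$ that is active at $\zeta_k$, the input is
$$u(t)=u_k:=\pi(\zeta_k,\nabla V_i(\zeta_k)),\qquad t\in[t_k,t_{k+1}). \tag{13}$$
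At the first $k$ for which $\zeta_k\in\mathcal N_a$, the controller switches permanently to $u=K_0\hat x$. The next section shows that the reserve is never exhausted.

## 5 Safety and Stability Analysis

### 5.1 Safety of Approximate Critics

**Theorem 11.** *Suppose that*

- *H1: Assumptions 1–3 hold,*
- *H2: $\hat V\ge0$ on a neighborhood of $\Omega_\eta$, $\zeta_0\in\Omega_\eta$, and $\hat V(\zeta_0)\le c$,*
- *H3: for some $\delta\in(0,1/(2T)]$, $H(\zeta,\nabla V_i(\zeta))\le\delta$ whenever $\zeta\in\Omega_\eta$, $\hat V(\zeta)\le c+1$, and $i$ is active, and*
- *H4: for some $K\ge0$ with $2K\Lambda<b(\eta)$, $\partial_\xi V_i(\zeta)\ge-K$ for all pairs $(\zeta,i)$ in H3 that satisfy $\sigma(\zeta)\le2\eta$.*

*Then, for all sufficiently small $\tau$, the controller (12)–(13) switches by time $T$, the input remains in $\mathcal U$, $x(t)\to0$, and*
$$h(x(t))\ge h(\hat x(t))-e(t)\ge\eta/2\qquad\text{for all }t\ge0. \tag{14}$$
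*Furthermore,*
$$J:=\int_0^\infty r\big((\hat x,e),u\big)\,dt\le\hat V(\zeta_0)+2\delta T+(K+c_BT)\rho+C_0a. \tag{15}$$

**PROOF.** Let $\tau\le\min\{1,\eta/(2\Lambda)\}$. It is shown by induction that, up to the switch and while $t_k\le T$,
$$\zeta_k\in\Omega_\eta,\qquad\hat V(\zeta_k)\le c+1,\qquad\xi_k\ge e(t_k). \tag{16}$$
For $k=0$, this follows from H2 and (12). Suppose that (16) holds up to $k$, that no switch has occurred, and that $t_{k+1}\le T$.

On $[t_k,t_{k+1}]$, as long as $x,\hat x\in\mathcal S$,
$$h(\hat x(t))\ge\xi_k+\eta-\Lambda\tau\ge e(t)+\eta/2.$$
By Assumption 2 and continuity, neither $x$ nor $\hat x$ leaves $\mathcal S$, and (14) holds on this interval.

Let $\Delta_k=\exp(-\alpha\tau)\xi_k-\xi_{k+1}\ge0$ be the margin given up. If $\Delta_k>0$, then
$$\Delta_k\le\xi_k-h(z_{k+1})+\eta\le\Lambda\tau-(\sigma(\zeta_k)-\eta). \tag{17}$$
In that case, $\Delta_k\le\Lambda\tau$ and $\sigma(\zeta_k)\le\eta+\Lambda\tau$, so H4 applies at $\zeta_k$.

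Since $d(t)\in e(t)\mathcal W\subset\xi_k\mathcal W$ and $\mathcal W$ is convex, there is $w_k\in\mathcal W$ such that
$$\zeta_{k+1}-\zeta_k=\tau F(\zeta_k,u_k,w_k)-(0,\Delta_k)+O(\tau^2).$$
Write $r_k=r(\zeta_k,u_k)$, and let $i$ be the index used in (13). By H3, H4, and uniform continuity of $\nabla V_i$, for small $\tau$,
$$\hat V(\zeta_{k+1})\le V_i(\zeta_{k+1})\le\hat V(\zeta_k)-\tau r_k+K\Delta_k+\tfrac32\delta\tau. \tag{18}$$

Reduce $\tau$ so that $b(\eta+\Lambda\tau)\ge b(\eta)-\delta/2$. Then (17) and $2K\Lambda<b(\eta)$ give
$$\tau r_k-K\Delta_k\ge\tau Q(z_k)+\frac{b(\eta)}{2\Lambda}\Delta_k-\tfrac12\delta\tau.$$
Substituting this bound into (18) and summing yields
$$\hat V(\zeta_{k+1})+\tau\sum_{j\le k}Q(z_j)+\frac{b(\eta)}{2\Lambda}\sum_{j\le k}\Delta_j\le c+2\delta T\le c+1. \tag{19}$$

The point $\zeta_{k+1}$ is within $O(\tau)$ of $\Omega_\eta$, so $\hat V(\zeta_{k+1})\ge0$. Hence $\sum_{j\le k}\Delta_j\le\rho\exp(-\alpha T)$, and
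$$\xi_{k+1}=\exp(-\alpha t_{k+1})\Big(e_0+\rho-\sum_{j\le k}\exp(\alpha t_{j+1})\Delta_j\Big)\ge e(t_{k+1}).$$
Together with (12) and (19), this proves (16) for $k+1$. None of the restrictions on $\tau$ depends on $k$.

Once $t_j\ge\alpha^{-1}\ln(\bar h/a)$, the margin satisfies $\xi_j\le a$, so $Q(z_j)\ge q_a$ until the switch. If no switch occurred by time $T$, the sum $\tau\sum_jQ(z_j)$ in (19) would exceed $c+1$. After the switch, $(\hat x,e)$ is a trajectory of (2) from $\mathcal N_a$. Property (L) and Assumption 2 then give (14), convergence, and a remaining cost of at most $C_0a$.

Before the switch, $0\le\xi_k-e(t_k)\le\rho$. By (3) and uniform continuity of $r$ on $\Omega_{\eta/2}\times\mathcal U$, for small $\tau$ the cost on $[t_k,t_{k+1}]$ is at most $\tau(r_k+c_B\rho+\delta/2)$. Summing and using (18) yields (15). ∎

**Remark 12.** Only an upper bound on the BE is used, and $e_0$ need not be small. For a critic $\hat W^\top\phi(\zeta)$, the slope condition in H4 is a linear inequality in the weights at each point.

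### 5.2 Existence of Certified Critics

The following theorem shows that H2–H4 can be met whenever the problem is feasible for some margin larger than $e_0$.

**Theorem 13.** *Let Assumptions 1–3 hold, and let $e_1>e_0$, $c_0>0$, and $\varepsilon\in(0,1]$. There exist constants $a,c,\delta,\eta,K$ and a critic, equal to the minimum of finitely many quadratic functions, such that the following holds. For every $\hat x(0)$ with $(\hat x(0),e_1)\in\Omega$ and $V^*(\hat x(0),e_1)\le c_0$, hypotheses H2–H4 are satisfied, and for small $\tau$,*
$$J\le V^*(\hat x(0),e_1)+\frac{c_B}{\alpha}(e_1-e_0)+\varepsilon. \tag{20}$$

**PROOF.** Let $c=c_0+c_Be_1/\alpha+1$. Select $a$ with $C_0a\le\varepsilon/4$, and set $\delta=\varepsilon/(8T)$. Apply Lemma 8 to $\underline{V^*}$ with $\theta=e_0/e_1$ and $\nu=0$. Take $\beta$ small enough that $\alpha\beta\le\delta/4$ and $\beta\ln(\bar h/e_0)\le\varepsilon/8$.

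Let $Z=\{\tilde v\le c+2\}$, and let $Z'\subset\Omega$ be a compact neighborhood of $Z$. Let $L$ be the constant in (6) for $Z'$, and put $\gamma=2L/\alpha$. For $\zeta'=(z',\xi')\in Z$, define
$$P_{\zeta'}(\zeta)=\tilde v(\zeta')+j(\xi')^\gamma\|\zeta-\zeta'\|^2,\qquad P=\min_{\zeta'\in Z}P_{\zeta'}.$$
Since $\xi'$ is bounded away from zero on $Z$, the inequality $P_{\zeta'}(\zeta)\le c+1$ forces $\|\zeta-\zeta'\|=O(j^{-1/2})$. Fix $j$ so large that it forces $\zeta\in Z'$ and $L\|\zeta-\zeta'\|\le\delta/4$.

Suppose that $P(\zeta)=P_{\zeta'}(\zeta)\le c+1$. Let $p=\nabla P_{\zeta'}(\zeta)$ and $E=j(\xi')^\gamma\|\zeta-\zeta'\|^2$. Because $\tilde v>c+2$ outside $Z$, the point $\zeta'$ is also an unconstrained minimizer. Hence (8) holds at $\zeta'$ with the gradient $p-(0,\gamma E/\xi')$. By (4), this means that
$$H(\zeta',p)+\alpha\gamma E\le\alpha\beta.$$
Since $\|p\|\,\|\zeta-\zeta'\|=2E$, (6) gives
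$$H(\zeta,p)\le\alpha\beta+L\|\zeta-\zeta'\|+(2L-\alpha\gamma)E\le\delta/2. \tag{21}$$

Select points $\zeta_i'$ such that $(\zeta_i',\tilde v(\zeta_i'))$ is dense in the graph of $\tilde v$ over $Z$, and let $\hat V_N=\min_{i\le N}P_{\zeta_i'}\ge0$. The function $P$ is continuous, so by Dini's theorem $\hat V_N$ decreases to $P$ uniformly on $Z'$.

For large $N$, every active piece has BE at most $\delta$ on $\{\hat V_N\le c+1\}\subset Z'$. Otherwise, along a subsequence of violations, the evaluation points converge to some $\zeta$, the centers to some $\zeta'$, and the values of $\tilde v$ at the centers to some $s\ge\tilde v(\zeta')$. Uniform convergence gives
$$s+j(\xi')^\gamma\|\zeta-\zeta'\|^2=P(\zeta)\le c+1.$$
Thus $\zeta'$ attains $P(\zeta)$, while $H(\zeta,\nabla P_{\zeta'}(\zeta))\ge\delta$, contrary to (21).

Fix such an $N$ for which also $\hat V:=\hat V_N\le P+\varepsilon/8$ on $Z'$. For each initial estimate $z$ in the statement, $(z,e_0)\in Z$, and therefore
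$$\hat V(z,e_0)\le\tilde v(z,e_0)+\frac\varepsilon8\le V^*(z,e_1)+\frac{c_B}{\alpha}(e_1-e_0)+\frac\varepsilon4.$$

Finally, let $K=0$ and take $\eta$, and hence $\rho$, small enough that $\sigma>2\eta$ on $Z'$, $\rho+\eta\le e_1-e_0$, and
$$\hat V(z,e_0+\rho)-\hat V(z,e_0)+c_BT\rho\le\varepsilon/4\qquad\text{for all }z\in\mathcal S.$$
Then H2 and H3 hold, H4 holds vacuously, and (15) gives (20). ∎

### 5.3 The Optimal Controller

This subsection treats the case $\mathcal W=\{0\}$, which is the optimal control problem of [1].

**Assumption 14.** The functions $f,g,h,Q$ are $C^\infty$ and $\nabla^2Q(0)>0$. The barrier is $C^\infty$ on $(0,\infty)$ and convex on $(0,\sigma_*]$.

**Theorem 15.** *Let $\mathcal W=\{0\}$, and let Assumptions 1, 3, and 14 hold.*

*(i) For every $z$ and almost every $\xi$ with $V^*(z,\xi)<\infty$, all optimal trajectories from $(z,\xi)$ satisfy $\inf_t\sigma(\zeta(t))>0$.*

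*(ii) There is an open set $\mathcal G_0\subset\{V^*<\infty\}$, of full measure in $\{V^*<\infty\}$, on which $V^*$ is $C^\infty$. The feedback $\pi(\zeta,\nabla V^*)$ renders $\mathcal G_0$ forward invariant and generates the unique optimal trajectory from each of its points.*

*(iii) On $\mathcal G_0$, the function $\mathcal B=\partial_\xi V^*+c_B/\alpha$ is a reciprocal CBF, in the sense that*
$$\mathcal B\ge\frac{b(\sigma)}{\Lambda+\alpha\sigma_*}\qquad\text{and}\qquad\dot{\mathcal B}\le\alpha\mathcal B\ \text{ under this feedback.} \tag{22}$$

**PROOF.** *Step 1: Compactness.* Consider a sequence of trajectories with bounded costs whose initial states converge in $\Omega$. Along a subsequence, the inputs converge weak-\*. Since the dynamics are control-affine, the trajectories converge locally uniformly. By convexity of $U$ and Fatou's lemma, the cost of the limit is at most the lower limit of the costs. Hence optimal inputs exist and $V^*$ is lower semicontinuous.

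*Step 2: The origin.* The Hamiltonian is smooth, and the linear-quadratic approximation at $\zeta=0$ is stabilizable and detectable. The stable manifold construction [25, 26] therefore gives a smooth function $V_0$ near the origin, with $V_0(0)=0$ and $H(\zeta,\nabla V_0)=0$, whose feedback is locally exponentially stabilizing. This feedback shows that $V^*\le V_0$.

By (L), bounded velocity, and positive definiteness of $Q$, optimal trajectories that start near the origin stay near it. Integrating $\nabla V_0^\top F+r\ge0$ along them gives $V_0\le V^*$. Thus there are open balls $\mathcal O'\subset\mathcal O$ about the origin such that $V^*=V_0$ on $\mathcal O\cap\Omega$, $\sigma>\sigma_*$ on $\mathcal O$, and optimal trajectories from $\mathcal O'\cap\Omega$ stay in $\frac12\mathcal O$.

*Step 3: Proof of (i).* By margin monotonicity, $V^*(z,\cdot)$ is differentiable almost everywhere on the interval where it is finite. At such a point, let $\sigma(t)$ be the clearance along an optimal trajectory. Using the same input from $(z,\xi-s)$ gives
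$$V^*(z,\xi)-V^*(z,\xi-s)+\frac{c_Bs}{\alpha}\ge\int_0^\infty\big[b(\sigma(t))-b(\sigma(t)+s\exp(-\alpha t))\big]dt.$$
The integrand is nonnegative. Dividing by $s$ and applying Fatou's lemma,
$$\int_0^\infty\exp(-\alpha t)\,|b'(\sigma(t))|\,dt\le\partial_\xi V^*(z,\xi)+\frac{c_B}\alpha<\infty,$$
where $b'$ is the right derivative. While $\sigma$ is positive, $b(\sigma(t))\le b(\sigma(0))+\Lambda\int_0^t|b'(\sigma)|$. Hence $\sigma$ cannot vanish in finite time. Since $\sigma(t)\to h(0)$, (i) follows.

*Step 4: Semiconcavity.* Let $\mathcal G$ be the set of points of finite value from which all optimal trajectories stay in $\Omega$. It is invariant along optimal trajectories, because optimal arcs can be concatenated.

Given an optimal input $u$ from $\zeta\in\mathcal G$, let $T'$ be a time at which its trajectory lies in $\mathcal O$. Let $\psi(\zeta')$ be the cost of applying $u$ from $\zeta'$ on $[0,T']$, plus $V_0$ at the endpoint. Then $\psi$ is smooth near $\zeta$, $\psi\ge V^*$, and $\psi(\zeta)=V^*(\zeta)$. So $V^*$ is finite near $\zeta$ and continuous at $\zeta$.

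By Step 1, optimal trajectories from points tending to $\zeta$ accumulate only at optimal trajectories from $\zeta$. The latter stay in $\Omega$ and enter $\mathcal O'$. Consequently, there are a neighborhood of $\zeta$ and an integer $T'$ such that all optimal trajectories from that neighborhood satisfy $\sigma\ge1/T'$ and lie in $\frac12\mathcal O$ for $t\ge T'$.

It follows that $\mathcal G$ is open and that the functions $\psi$ have locally uniform $C^2$ bounds. Thus $V^*$ is locally semiconcave, and in particular locally Lipschitz, on $\mathcal G$. By (i) and Fubini's theorem, $\mathcal G$ has full measure in $\{V^*<\infty\}$.

*Step 5: Smoothness.* Let $\mathcal G_0$ be the largest open subset of $\mathcal G$ on which $V^*$ is $C^\infty$. On $\mathcal G$, the state constraint is inactive, so the maximum principle for a free endpoint applies on $[0,T']$. Each optimal trajectory lifts to a solution of
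$$\dot\zeta=\nabla_pH,\quad\dot p=-\nabla_\zeta H,\qquad p(0)=\nabla\psi(\zeta(0)),\quad p(T')=\nabla V_0(\zeta(T')), \tag{23}$$
with $u=\pi(\zeta,p)$. If $V^*$ is differentiable at $\zeta(0)$, then $p(0)=\nabla V^*(\zeta(0))$, and the optimal trajectory is unique.

Let $\Phi_{T'}$ be the smooth map from $\zeta(T')$ to $\zeta(0)$ obtained by solving (23) backward. By the theorems of Rademacher and Sard, almost every $\zeta\in\mathcal G$ is a point of differentiability and a regular value of $\Phi_{T'}$ for all integers $T'$. For $\zeta'$ near such a point, uniqueness and Step 1 place all optimal endpoints near the optimal endpoint for $\zeta$. They are therefore given by a smooth local inverse of $\Phi_{T'}$. The cost is a smooth function of the endpoint, so $\zeta\in\mathcal G_0$.

*Step 6: Invariance.* Fix $\zeta\in\mathcal G_0$ and $t>0$. For $\zeta'$ near $\zeta$, let $(Y,p)$ be the state of (23) at time $t$, starting from $(\zeta',\nabla V^*(\zeta'))$. This pair is a smooth immersion as a function of $\zeta'$.

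By Step 4, a smooth function with gradient $p$ touches $V^*$ from above at $Y$. To obtain one from below, run the same input backward from a point $Y'$ near $Y$ to a point $Y_0'$ near $\zeta'$. Dynamic programming gives $V^*(Y')\ge V^*(Y_0')-\int_0^tr$, with equality at $Y'=Y$, and the right side is smooth in $Y'$. Hence, locally uniformly in $\zeta'$,
$$|V^*(Y')-V^*(Y)-p^\top(Y'-Y)|\le C_2\|Y'-Y\|^2.$$

Take two such pairs $(Y_1,p_1)$ and $(Y_2,p_2)$, and a vector $\upsilon$ with $\|\upsilon\|=\|Y_1-Y_2\|$. Apply the last estimate at $Y_1$ to the points $Y_2$ and $Y_2+\upsilon$, and at $Y_2$ to the point $Y_2+\upsilon$. This gives $\|p_1-p_2\|\le6C_2\|Y_1-Y_2\|$ (cf. [22]).

Thus the derivative of $p$ vanishes on the kernel of the derivative of $Y$. Since the pair is an immersion, $Y$ is a local diffeomorphism. The identity $V^*(Y(\zeta'))=V^*(\zeta')-\int_0^tr$ then shows that $Y(\zeta)\in\mathcal G_0$. Since $p=\nabla V^*(Y)$, (ii) follows.

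*Step 7: Proof of (iii).* At a point of $\mathcal G_0$, hold the optimal input fixed and vary $\xi$. The resulting cost is differentiable and touches $V^*$ from above. Therefore
$$\mathcal B(\zeta)=\int_0^\infty\exp(-\alpha t)\big[c_B-B'(\sigma(t))\big]dt,\qquad c_B-B'\ge|b'|.$$
Differentiating along the trajectory gives $\dot{\mathcal B}=\alpha\mathcal B-(c_B-B')\le\alpha\mathcal B$. By convexity, $b\le\sigma_*|b'|$, so
$$-\frac{d}{dt}\big[\exp(-\alpha t)\,b(\sigma(t))\big]\le(\Lambda+\alpha\sigma_*)\exp(-\alpha t)\,|b'(\sigma(t))|.$$
Integrating over $[0,\infty)$ yields the first inequality in (22). ∎

## 6 Analytical Example

For a logarithmic barrier, the reserve in (11) decreases slowly with $\eta$. The following example shows that this rate is intrinsic. Let $n=1$, $f(z)=-z$, $g=0$, $\alpha=1$, $\mathcal W=\{0\}$, and $Q(z)=z^2$, and let the observer be a copy of the plant. Select
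$$h(z)=\min\{1+2|z-1|,\ 9-3|z|\},\qquad B(\sigma)=b(\sigma)=\max\{\ln(1/\sigma),0\},$$
with $\sigma_*=1$.

**Proposition 16.** *For this system, fix $a$, $c=15$, $K=0$, and $\delta\in(0,1/(2T)]$. For all small $\eta$, if $\rho$ in (12) is replaced by any $\rho'\in[0,2/b(\eta))$, then there are a critic and initial data that satisfy H1–H4 and violate (14).*

**PROOF.** The flow of (2) is $\exp(-t)\zeta$. Let $v_\eta(\zeta)$ be the integral of $Q(z)+B(\max\{\sigma,\eta\})$ along it. This function is nonnegative, locally Lipschitz on $\mathbb R^2$, and nondecreasing in $\xi$. Almost everywhere,
$$-\zeta^\top\nabla v_\eta+Q+B(\max\{\sigma,\eta\})=0.$$
A sufficiently fine mollification $\hat V$ of $v_\eta$ therefore satisfies H3 and H4.

Let $s=1/b(\eta)\le1/4$ and $\zeta_0=(2,2+2s)\in\Omega_\eta$. Along the flow from $\zeta_0$, $\sigma\ge|z-1|-2s$, and $\sigma\ge1$ when $z\le1/2$. Changing variables from $t$ to $z$ gives
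$$v_\eta(\zeta_0)\le2+2\Big(4s\,b(\eta)+2\int_0^1b\Big)=14,$$
so H2 holds. With $e_0=2+2s-\rho'>2$, at time $\ln2$ the estimate is $\hat x=1$, and $h(\hat x)-e=1-e_0/2<0$. ∎

## 7 Conclusion

In this paper, monotonicity in a decaying safety margin is shown to make an unbounded running cost act as a state constraint. For compact safe sets and stabilizable linearizations, it identifies the value function, up to its jumps, without a boundary condition. Given an observer with a known error bound, it also converts an upper bound on the BE into a safety certificate under output feedback.

Several limitations remain. The observer bound is assumed, and optimality is measured against worst-case corrections in $\xi\mathcal W$, which may be conservative for a particular observer. Theorem 15 is restricted to $\mathcal W=\{0\}$. Theorem 13 does not bound the number of pieces, and no weight update law is shown to reach H2–H4. Update laws that maintain the linear constraint in H4 during learning are a natural subject for future research.

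## References

1. T. E. Ogri, M. Qureshi, Z. I. Bell, R. Kamalapurkar. Safe output-feedback adaptive optimal control of input-constrained control-affine nonlinear systems. arXiv:2406.18804.
2. Z. Marvi, B. Kiumarsi. Safe reinforcement learning: A control barrier function optimization approach. *Int. J. Robust Nonlinear Control*, 31, 2021.
3. M. H. Cohen, C. Belta. Approximate optimal control for safety-critical systems with control barrier functions. *Proc. IEEE Conf. Decis. Control*, 2020.
4. M. H. Cohen, C. Belta. Safe exploration in model-based reinforcement learning using control barrier functions. *Automatica*, 147, 2023.
5. A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Autom. Control*, 62, 2017.
6. P. Malisani, F. Chaplais, N. Petit. An interior penalty method for optimal control problems with state and input constraints of nonlinear systems. *Optim. Control Appl. Methods*, 37, 2016.
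7. A. Schiela. Barrier methods for optimal control problems with state constraints. *SIAM J. Optim.*, 20, 2009.
8. H. M. Soner. Optimal control with state-space constraint I. *SIAM J. Control Optim.*, 24, 1986.
9. H. Frankowska, R. B. Vinter. Existence of neighboring feasible trajectories: Applications to dynamic programming for state-constrained optimal control problems. *J. Optim. Theory Appl.*, 104, 2000.
10. P. Bettiol, P. Cardaliaguet, M. Quincampoix. Zero-sum state constrained differential games: Existence of value for Bolza problem. *Int. J. Game Theory*, 34, 2006.
11. P. Cardaliaguet, M. Quincampoix, P. Saint-Pierre. Pursuit differential games with state constraints. *SIAM J. Control Optim.*, 39, 2000.
12. O. Bokanowski, N. Forcadel, H. Zidani. Deterministic state-constrained optimal control problems without controllability assumptions. *ESAIM Control Optim. Calc. Var.*, 17, 2011.
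13. A. Altarovici, O. Bokanowski, H. Zidani. A general Hamilton–Jacobi framework for non-linear state-constrained control problems. *ESAIM Control Optim. Calc. Var.*, 19, 2013.
14. J.-M. Lasry, P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. *Math. Ann.*, 283, 1989.
15. D. R. Agrawal, D. Panagou. Safe and robust observer-controller synthesis using control barrier functions. *IEEE Control Syst. Lett.*, 7, 2023.
16. D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, J. W. Burdick. Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error. arXiv:2604.19893.
17. P.-L. Lions. Neumann type boundary conditions for Hamilton–Jacobi equations. *Duke Math. J.*, 52, 1985.
18. F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, A. I. Subbotin. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Autom. Control*, 42, 1997.
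19. F. H. Clarke. A new approach to Lagrange multipliers. *Math. Oper. Res.*, 1, 1976.
20. M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Math.*, 160, 1988.
21. P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.
22. A. Fathi. *Weak KAM Theorem in Lagrangian Dynamics*. Lecture notes, 2008.
23. M. Abu-Khalaf, F. L. Lewis. Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach. *Automatica*, 41, 2005.
24. M. Bardi, I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.
25. D. L. Lukes. Optimal regulation of nonlinear dynamical systems. *SIAM J. Control*, 7, 1969.
26. A. van der Schaft. *L₂-Gain and Passivity Techniques in Nonlinear Control*, 3rd ed. Springer, 2017.
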